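# The information complexity of function recovery with nonuniform evaluation costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^2$ recovery in a function class when a sample at $x$ costs $c(x)$ and the total cost is at most $B$. For constant $c$, a theorem of Krieg and Ullrich shows that deterministic samples attain the same order of convergence as random samples and general linear measurements, provided this order exceeds $1/2$. We prove that this fails for nonuniform costs, and we determine what replaces it. We introduce a *cost width*, defined by a convex problem. It characterizes, up to universal constants, the error of stable randomized recovery for every reproducing kernel Hilbert space and every cost function. If the cost widths of a class decay like $B^{-r}$ and its Kolmogorov widths like $n^{-s}$, $s>1/2$, then deterministic samples attain the order
$$\gamma=r-\frac{r^2}{s(2r+1)}.$$
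This exponent is sharp for all $r\le s$, already for algebraically growing costs on an interval. We also exhibit a cost for which randomization improves the order of convergence in a classical space of mixed smoothness.

## 1 Introduction

A central problem of information-based complexity is to determine how well a function $f:D\to\mathbb R$ from a known class $F$ can be recovered from samples
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,m. \tag{1}$$
When all samples have the same price and the error is measured in $L^2$, the answer is given by the Kolmogorov widths $d_n(F)$. Randomized algorithms attain these widths up to constants [4, 23]. If $d_n(F)\lesssim n^{-s}$ with $s>1/2$, then a single set of $n$ points gives error $\lesssim n^{-s}$ for all $f\in F$ simultaneously. This was proved by Krieg and Ullrich up to logarithms [11, 12], and in sharp form by Dolbeault, Krieg and Ullrich [6]. See [3] for a constructive proof and [13] for a survey.

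### 1.1 Function classes and nonuniform costs

In surrogate modelling, a sample is a numerical simulation whose price can depend strongly on $x$. Adcock [1] modelled this by a cost function $c$ and studied least squares in a fixed subspace. He bounded the cost through a Christoffel function and the error through a Remez constant, and treated polynomials with $c(x)=(1-x^2)^{-\alpha}$ in detail. He left open the information complexity of function classes, that is, the counterpart of [11, 12] for nonuniform costs. This is the problem we address.

### 1.2 Setup

Let $(D,\varrho)$ be a probability space such that the real space $L^2=L^2_\varrho(D)$ is separable, and denote its norm by $\|\cdot\|$. Let $c:D\to[1,\infty)$ be measurable. A *class* $F$ is a set of measurable functions on $D$ that is relatively compact in $L^2$. A *Hilbert class* is a class that is the unit ball of a separable reproducing kernel Hilbert space (RKHS) $H$. In that case $J:H\to L^2$ denotes the embedding and $\sigma_1\ge\sigma_2\ge\cdots$ its singular values.

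An *algorithm with budget $B$* chooses points one at a time, observes (1), and eventually returns $\hat f\in L^2$. Each decision may depend measurably on the previous data and on a random seed. We require $\sum_i c(x_i)\le B$ on every run. The algorithm is *linear* if $\hat f=\sum_i y_ih_i$, where the $x_i$ and $h_i$ depend only on the seed. We consider three minimal errors.

- $E^{\rm det}_B$ is the infimum of $\sup_{f\in F}\|f-\hat f\|$ over deterministic algorithms with exact data.
- $E^{\rm ran}_B$ is the infimum of $\sup_{f\in F}(\mathbb E\|f-\hat f\|^2)^{1/2}$ over all algorithms with exact data.
- $E^{\rm st}_B$ is the infimum of all $\varepsilon>0$ for which some algorithm is *stable with error $\varepsilon$*. This means that $\mathbb E\|f-\hat f\|^2\le\varepsilon^2$ for all $f\in F$ and all noise of level $\varepsilon$.

Noise of level $\varepsilon$ has the form $e_i=\sqrt{v(x_i)}\,\xi_i$, where the $\xi_i$ are independent standard Gaussians and $v\ge0$ is an unknown function with $\int v\,d\varrho\le\varepsilon^2$. Thus a stable algorithm tolerates noise whose $L^2$ size equals its own error. Clearly $E_B^{\rm ran}\le\min\{E_B^{\rm det},E_B^{\rm st}\}$.

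Constants in $\lesssim$ and $\asymp$ are independent of $B$, $n$ and other running parameters. We ask two questions.

(i) Which quantity takes the place of the Kolmogorov width when costs are nonuniform?

(ii) Can deterministic samples attain it, and if not, how much is lost?

### 1.3 Motivations and related work

Question (ii) matters whenever one set of simulations must serve for all functions in a class. For uniform costs, the best bound before [11] was due to Kuo, Wasilkowski and Woźniakowski [15], who obtained the order $2s^2/(2s+1)$. After [11], this loss was known to be unnecessary. We show that with nonuniform costs the same exponent returns and is exact. A loss was previously known for uniform costs when the widths are not square summable [10]. Ours occurs at every order of smoothness.

Other cost models charge for precision [22] or for the number of active variables [14]. Sample-dependent costs have also been studied for stochastic optimization [20] and for data collection from several sources [9]. To our knowledge, these works give no general comparison of the errors above.

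Our proofs use several known ideas. Regularized Christoffel functions, or ridge leverage scores, appear in [2, 21]. We discretize with a theorem of Kyng, Luh and Song [16], which refines the solution of the Kadison–Singer problem [19]. Carrying the cost as an extra coordinate in that theorem is a device of Lau and Zhou [17]. The balancing of two budgets in §3 is in the spirit of [15], and the passage to general classes follows [6, 12]. The lower bounds use the van Trees argument [8] and an uncertainty principle for random orthogonal matrices [18].

### 1.4 Contributions and outline

In §2 we define the cost width $a_B(F)$. In §3 we treat deterministic points. Theorem 1 shows that a regularized form of the Christoffel–Remez recipe of [1] is optimal for every Hilbert class and every cost. We then apply it to a multiple of the measure $d\varrho/c$. This gives Theorem 3:
$$a_B\lesssim B^{-r},\quad d_n\lesssim n^{-s}\qquad\Longrightarrow\qquad E_B^{\rm det}\lesssim B^{-\gamma},\qquad \gamma=r-\frac{r^2}{s(2r+1)}. \tag{2}$$

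In §4 we answer (i). Theorem 4 shows that $a_B$ and $E^{\rm st}_B$ are equivalent for Hilbert classes, with universal constants and no decay assumption. The lower bound covers adaptive and nonlinear algorithms.

In §5 we complete the answer to (ii). Theorem 5 shows that $\gamma$ is sharp for all $s>1/2$ and $0<r\le s$. Theorem 6 shows that deterministic and randomized orders can also differ in a Sobolev space of mixed smoothness. We conclude in §6.

## 2 Background and cost widths

### 2.1 Cost widths

Let $\{\phi_k\}$ be an orthonormal basis of $L^2$. We define the *cost* of a bounded operator $A$ on $L^2$, and the *cost width* of $F$, by
$$\mathcal C(A)=\sum_k\int_D c\,|A^*\phi_k|^2\,d\varrho=\|c^{1/2}A^*\|_{\rm HS}^2,\qquad a_B=a_B(F)=\inf_{\mathcal C(A)\le B}\ \sup_{f\in F}\|f-Af\|.$$
This is a convex problem, and it involves no sample points.

If $A$ is the orthogonal projection onto an $n$-dimensional space with (reciprocal) Christoffel function $\mathcal K$, then $\mathcal C(A)=\int c\,\mathcal K\,d\varrho$. This is the expected cost of $n$ Christoffel samples [5]. General operators can also extrapolate from cheap regions to expensive ones.

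For $c\equiv1$ we therefore have $a_n\le d_n$. Conversely, for every $c$,
$$d_{\lfloor4B\rfloor}\le2a_B. \tag{3}$$
Indeed, if $\mathcal C(A)\le B$, the singular value decomposition gives $A=A_1+A_2$ with $\operatorname{rank}A_1\le4B$ and $\|A_2\|\le1/2$. Then $f-(I-A_2)^{-1}A_1f=(I-A_2)^{-1}(f-Af)$, which proves (3).

### 2.2 Christoffel functions and Remez constants

Let $F$ be a Hilbert class, and let $\nu$ be a measure on $D$ such that $H$ embeds continuously in $L^2_\nu$. Put
$$\|f\|_{H,\nu}^2=\|f\|_H^2+\int|f|^2d\nu,\qquad \mathcal K_\nu(x)=\sup_{\|f\|_{H,\nu}\le1}|f(x)|^2,\qquad \mathcal R(\nu)=\sup_{\|f\|_{H,\nu}\le1}\|f\|.$$
We have $\mathcal K_\nu=\sum_k\psi_k^2$ for any orthonormal basis $\{\psi_k\}$ of $(H,\|\cdot\|_{H,\nu})$. Hence $\int\mathcal K_\nu\,d\varrho$ is the squared Hilbert–Schmidt norm of the embedding of this space into $L^2$.

### 2.3 Three standard tools

**Subsampling** [16, Thm. 1.4]. Let $\eta_1,\dots,\eta_M$ be independent real random variables with finite support, and let $u_1,\dots,u_M$ be vectors in a finite-dimensional Hilbert space. Then some outcome satisfies
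$$\Big\|\sum_i(\eta_i-\mathbb E\eta_i)\,u_i\otimes u_i\Big\|\le4\Big\|\sum_i\operatorname{Var}(\eta_i)(u_i\otimes u_i)^2\Big\|^{1/2}. \tag{4}$$

**Minimax** [7]. Let $X$ be a compact convex subset of a locally convex Hausdorff space, and let $Y$ be convex. If $\Phi:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.

**Fooling functions.** Let $F$ be a Hilbert class, and let $X$ be the set of points that a deterministic algorithm samples on the input $0$. Its worst-case error is at least
$$\sup\{\|f\|:f\in F,\ f|_X=0\}, \tag{5}$$
because such $f$ and $-f$ produce the same output.

## 3 Recovery with deterministic points

### 3.1 Discretization under a budget

**Lemma 1.** *Let $H$ and $\nu$ be as in §2.2. Let $k\ge\mathcal K_\nu$ be a finite measurable function with $\int ck\,d\nu\le N$, where $0<N<\infty$. Then there are points $x_1,\dots,x_m$, $m\ge0$, with $k(x_i)>0$, such that*
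$$\sum_ic(x_i)\le1280N\qquad\text{and}\qquad\int|f|^2d\nu\le\|f\|_H^2+\sum_i\frac{|f(x_i)|^2}{k(x_i)}\quad\forall f\in H.$$

*Proof.* Equip $H$ with the norm $\|\cdot\|_{H,\nu}$, and let $\kappa_x$ represent evaluation at $x$ in this norm. Set $\Omega=\{k>0,\ c\le10N\}$. Then
$$\int_{D\setminus\Omega}|f|^2d\nu\le\|f\|_{H,\nu}^2\int_{\{c>10N\}}k\,d\nu\le\tfrac1{10}\|f\|_{H,\nu}^2. \tag{6}$$
Let $d=\int_\Omega k\,d\nu\le N$. If $d=0$, then (6) gives the result with $m=0$. Otherwise define, for $x\in\Omega$,
$$u_x=\Big(\frac{\kappa_x}{\sqrt{k(x)}},\sqrt{\frac{c(x)}{10N}}\Big)\in H\oplus\mathbb R,\qquad S=\int_\Omega u_x\otimes u_x\,k(x)\,d\nu(x).$$
We have $\|u_x\|^2\le2$. The diagonal blocks of the positive operator $S$ have norms at most $1$ and $1/10$, so $\|S\|\le11/10$.

Apply the law of large numbers, in the Hilbert–Schmidt norm, to samples from $k\,d\nu/d$ on $\Omega$. It yields $M>256d$ and $z_1,\dots,z_M\in\Omega$ such that $S_M=\frac dM\sum_iu_{z_i}\otimes u_{z_i}$ satisfies $\|S_M-S\|\le1/40$. In particular, $\|S_M\|\le9/8$.

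Now use (4) with the vectors $u_{z_i}/16$ and Bernoulli variables of mean $256d/M$. The expected sum is $S_M$, and the right side of (4) is at most $4(\frac2{256}\cdot\frac98)^{1/2}=\frac38$. The selected points $x_i$ therefore satisfy
$$\Big\|\frac1{256}\sum_iu_{x_i}\otimes u_{x_i}-S\Big\|\le\frac25.$$
Testing with $(0,1)$ gives $\sum_ic(x_i)/(2560N)\le\frac1{10}+\frac25$, which is the cost bound. Testing with $(f,0)$ and adding (6) gives
$$\int|f|^2d\nu\le\frac1{256}\sum_i\frac{|f(x_i)|^2}{k(x_i)}+\frac12\|f\|_{H,\nu}^2.$$
Rearranging completes the proof. ∎

**Theorem 1.** *Let $F$ be a Hilbert class, and set $\mathcal R_B=\inf\{\mathcal R(\nu):\int c\,\mathcal K_\nu\,d\nu\le B\}$. Then*
$$\mathcal R_B\le E^{\rm det}_B\qquad\text{and}\qquad E^{\rm det}_{1280B}\le\sqrt2\,\mathcal R_B.$$
*The upper bound holds for linear algorithms.*

*Proof.* Given a feasible $\nu$, apply Lemma 1 with $k=\mathcal K_\nu$ and $N=B$. Let $\hat f$ be the interpolant of minimal $H$-norm at the resulting points. For $f\in F$, the residual $g=f-\hat f$ vanishes at these points and has $\|g\|_H\le1$. Hence $\|g\|^2_{H,\nu}\le2$ and $\|g\|\le\sqrt2\,\mathcal R(\nu)$.

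Conversely, take $X$ as in (5) and $\nu=t\sum_{x\in X}\delta_x$. Then $\mathcal K_\nu\le1/t$ on $X$, so $\nu$ is feasible. If $\|f\|_{H,\nu}\le1$, then $|f|\le t^{-1/2}$ on $X$, so the minimal-norm interpolant of $f$ has norm $O(t^{-1/2})$, uniformly in $f$. Subtracting it shows that $\limsup_{t\to\infty}\mathcal R(\nu)$ is at most (5). ∎

### 3.2 Dividing the measure by the cost

The optimization over $\nu$ in Theorem 1 is not convex. We therefore use the explicit choice
$$d\nu=\frac{d\varrho}{\lambda c},\quad\lambda>0,\qquad\text{for which}\qquad\int c\,\mathcal K_\nu\,d\nu=\frac1\lambda\int\mathcal K_\nu\,d\varrho. \tag{7}$$

**Lemma 2.** *Let $\nu$ be as in (7), let $\mathcal C(A)<\infty$, and put $a=\|(I-A)J\|$. Then*
$$\mathcal R(\nu)^2\le a^2+\lambda\,\mathcal C(A), \tag{8}$$
$$\int\mathcal K_\nu\,d\varrho\le\|(I-A)J\|_{\rm HS}^2+\lambda\,\mathcal C(A), \tag{9}$$
$$\int\mathcal K_\nu\,d\varrho\le\sum_k\min\{\sigma_k^2,a^2\}+\lambda\,\mathcal C(A). \tag{10}$$

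*Proof.* For $g\in L^2$ let $Z(g)=\sup\{\langle f,g\rangle^2:\|f\|_{H,\nu}\le1\}$. By duality, $\mathcal R(\nu)^2=\sup_{\|g\|=1}Z(g)$, and $\int\mathcal K_\nu\,d\varrho=\sum_kZ(\phi_k)$ for every orthonormal basis of $L^2$. Since
$$\langle f,g\rangle=\langle f,J^*(I-A)^*g\rangle_H+\int f\cdot\lambda c\,A^*g\,d\nu,$$
the Cauchy–Schwarz inequality gives
$$Z(g)\le\|J^*(I-A)^*g\|_H^2+\lambda\int c\,|A^*g|^2d\varrho.$$
This proves (8) and (9). For (10), choose the $\phi_k$ to be eigenvectors of $JJ^*$, and use in addition that $Z(\phi_k)\le\|J^*\phi_k\|_H^2$, which is the corresponding eigenvalue. ∎

**Theorem 2.** *Let $F$ be a Hilbert class with $\sum_k\sigma_k^2<\infty$. For all $B,b>0$,*
$$\big(E^{\rm det}_{2560B}\big)^2\le2a_b^2+\frac{2b}B\sum_k\min\{\sigma_k^2,a_B^2\}.$$
*The bound holds for linear algorithms.*

*Proof.* Denote the sum by $h$, and let $\lambda>h/B$. Taking the infimum over $\mathcal C(A)\le B$ in (10), with dominated convergence, gives $\int\mathcal K_\nu\,d\varrho\le h+\lambda B$. By (7), $\int c\,\mathcal K_\nu\,d\nu\le2B$. By (8), $\mathcal R(\nu)^2\le a_b^2+\lambda b$. Apply Theorem 1 and let $\lambda\downarrow h/B$. ∎

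**Remark 1.** For $c\equiv1$, the measure (7) satisfies the stronger estimate $\mathcal R(\nu)^2\le\lambda$, and $\int\mathcal K_\nu\,d\nu=\sum_k\sigma_k^2/(\sigma_k^2+\lambda)$. Taking $\lambda=\frac1n\sum_{k>n}\sigma_k^2$ in Theorem 1 recovers the main theorem of [6]. For nonuniform costs, $\lambda$ is replaced by $a_b^2+\lambda b$. Theorem 5 shows that the resulting loss is real.

### 3.3 Arbitrary classes

As in [6], we call $F$ *regular* if it carries a separable metric for which the map $F\to L^2$ and all point evaluations are continuous. Every Hilbert class is regular.

**Theorem 3.** *Let $s>1/2$ and $0<r\le s$. Let $F$ be regular, with $d_n\lesssim n^{-s}$ and $a_B\lesssim B^{-r}$ for $n,B\ge1$. Then $E^{\rm det}_B\lesssim B^{-\gamma}$, with $\gamma$ as in (2). This order is attained by linear algorithms.*

By (3), the condition $r\le s$ is no restriction. If $r>1/2$, one can always take $s=r$, which gives $\gamma=2r^2/(2r+1)$.

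*Proof.* Let $B\ge1$, $n=\lceil B^{r/s}\rceil$ and $b=B^{\gamma/r}$. Choose operators $A$ and $A'$, of cost at most $B$ and $b$, whose errors on $F$ are $\lesssim B^{-r}$ and $\lesssim b^{-r}$. For $j\ge0$ choose an orthogonal projection $P_j$ of rank at most $2^jn$ with error $\lesssim(2^jn)^{-s}$. Fix $s'\in(1/2,s)$ and define
$$\|f\|_H^2=\|f\|^2+B^{2r}\|f-Af\|^2+b^{2r}\|f-A'f\|^2+n^{2s}\sum_{j\ge0}2^{2js'}\|f-P_jf\|^2.$$
The elements of $L^2$ with finite norm form a separable Hilbert space $H$, in which $F$ is bounded uniformly in $B$. The unit ball of $H$ satisfies $a_B\le B^{-r}$, $a_b\le b^{-r}$ and $\sigma_{2^jn+1}\le n^{-s}2^{-js'}$. For this ball, therefore,
$$\sum_k\min\{\sigma_k^2,a_B^2\}\lesssim nB^{-2r}+n^{1-2s}\lesssim B^{r/s-2r}.$$

Let $\{\psi_k\}$ be an orthonormal basis of $H$, with fixed representatives, and let $F_0\subset F$ be countable and dense. Since $\sum_k\sigma_k^2<\infty$, there is a set $D_0$ of full measure on which $\sum_k\psi_k^2<\infty$ and $f=\sum_k\langle f,\psi_k\rangle_H\psi_k$ for every $f\in F_0$. These series make $H$ an RKHS on $D_0$.

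Theorem 2 now gives a linear algorithm with budget $2560B$ whose squared error on $F_0$ is
$$\lesssim b^{-2r}+b\,B^{r/s-2r-1}=2B^{-2\gamma}.$$
Here we used $b^{2r+1}=B^{2r+1-r/s}$. The bound extends to $F$ by continuity. ∎

## 4 Stable recovery with random points

We next show that the cost width is the intrinsic complexity of stable recovery.

**Theorem 4.** *There is a universal constant $C_0$ such that the following holds for every cost function and every $B>0$.*

*(a) For every class, $E^{\rm st}_{C_0B}\le4a_B$. The bound holds for linear algorithms.*

*(b) For every Hilbert class, $a_{2B}\le\pi E^{\rm st}_B$.*

*(c) For every class, $a_B\le\varepsilon$ whenever a linear algorithm with budget $B$ is stable with error $\varepsilon$.*

In particular, for Hilbert classes the hypothesis $a_B\lesssim B^{-r}$ of Theorem 3 says exactly that some stable method converges with order $r$.

### 4.1 The upper bound

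*Proof of (a).* Let $a>a_B$, and choose $A$ with $\mathcal C(A)\le B$ and $\|f-Af\|\le a$ on $F$. Put $\lambda=a^2/B$ and $N=22B$.

*Step 1: reduction to finitely many cells.* Choose $L\in\mathbb N$ with $2^L>1280N$, and let $\tilde c=\min\{2^{\lfloor\log_2c\rfloor},2^L\}$. Then $1\le\tilde c\le c$, and $c\le2\tilde c$ wherever $\tilde c<2^L$.

Since $F$ is relatively compact, we can partition $D$, up to a null set, into finitely many cells of positive measure with two properties. First, $\tilde c$ is constant on each cell. Second, the orthogonal projection $\Pi$ onto the space $V$ of piecewise constants satisfies $\|f-\Pi f\|\le a/(1+\|A\|)$ on $F$. Let $G$ be the closure of $\Pi F$. Then $\|g-Ag\|\le2a$ on $G$.

*Step 2: a game.* An adversary chooses a finitely supported distribution on $G$, and a function $0\le v\in V$ with $\int v\,d\varrho\le17a^2$. A player chooses cells $Q_1,\dots,Q_m$, with repetition allowed and $\sum_i\tilde c(Q_i)\le1280N$, and functions $h_i\in V$. The loss is
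$$\mathbb E_g\Big\|g-\sum_ig(Q_i)h_i\Big\|^2+\sum_iv(Q_i)\|h_i\|^2.$$
It is a linear function of $(\Sigma,v)$, where $\Sigma(x,y)=\mathbb E_g\,g(x)g(y)$. These pairs form a compact convex set in a finite-dimensional space.

We claim that the player has a reply to each $(\Sigma,v)$ with loss at most $10a^2$. Let $H\subset V$ be the RKHS with kernel $\Sigma$. For every linear map $W:V\to L^2$ we have $\mathbb E_g\|Wg\|^2=\|W|_H\|^2_{\rm HS}$. Take $d\nu=d\varrho/(\lambda\tilde c)$. Then (9), applied with the cost $\tilde c$, gives
$$\int\mathcal K_\nu\,d\varrho\le4a^2+\lambda B=5a^2.$$
Thus $k=\mathcal K_\nu+v$ satisfies $\int\tilde c\,k\,d\nu\le N$. Let $x_i$ be the points from Lemma 1, and let $Q_i$ be their cells. With $w_i=1/k(x_i)$ and $\Sigma_i=\Sigma(\cdot,x_i)$, define on $H$
$$T=\sum_iw_i\,\Sigma_i\otimes\Sigma_i,\qquad h_i=w_i(I+T)^{-1}\Sigma_i.$$
For $g\in H$ we have $g-\sum_ig(x_i)h_i=(I+T)^{-1}g$. Since $w_iv(x_i)\le1$, the loss is at most
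$$\operatorname{tr}J\big[(I+T)^{-2}+(I+T)^{-1}T(I+T)^{-1}\big]J^*=\operatorname{tr}J(I+T)^{-1}J^*.$$
This is the squared Hilbert–Schmidt norm of $J$ when $H$ carries the norm $\langle(I+T)g,g\rangle_H^{1/2}$. Lemma 1 gives $\|g\|_{H,\nu}^2\le2\langle(I+T)g,g\rangle_H$. The loss is therefore at most $2\int\mathcal K_\nu\,d\varrho\le10a^2$, as claimed.

By the minimax theorem, applied to the negative of the loss, some finite mixture of replies has expected loss at most $15a^2$ against every $(\Sigma,v)$.

*Step 3: the algorithm.* Draw a reply from this mixture. Draw the points $x_i$ independently from $\varrho$ conditioned on $Q_i$, and return $\hat f=\sum_iy_ih_i$. The cost is at most $2560N$.

Let $f\in F$, and let the noise have level $4a$ and variance function $v_0$. Given the reply, the $y_i$ are independent, with means $(\Pi f)(Q_i)$ and variances $v(Q_i)$, where $v=\Pi(v_0+|f-\Pi f|^2)$. Since $\int v\,d\varrho\le17a^2$,
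$$\mathbb E\|f-\hat f\|^2=\|f-\Pi f\|^2+\mathbb E\|\Pi f-\hat f\|^2\le16a^2.$$
Letting $a\downarrow a_B$ proves (a), with $C_0=22\cdot2560$. ∎

### 4.2 The lower bounds

For (b), we choose the noise so that the useful information in a sample is bounded by a fixed multiple of its cost.

*Proof of (b).* Consider an algorithm with budget $B$ that is stable with error $\varepsilon$. We claim that for all $H$-orthogonal $f_1,\dots,f_p$ with $\sum_k\|f_k\|_H^2=1$, there is an operator $A$ with
$$\mathcal C(A)\le2B,\qquad\sum_k\|f_k-Af_k\|^2\le\pi^2\varepsilon^2. \tag{11}$$

The claim implies (b). Indeed, the sum in (11) equals $\operatorname{tr}(I-A)J\Sigma J^*(I-A)^*$, where $\Sigma=\sum_kf_k\otimes f_k$ ranges over all positive finite-rank operators on $H$ of trace one. This expression is linear in $\Sigma$, and convex and continuous in $A$. The set $\{\mathcal C(A)\le2B\}$ is a ball in a Hilbert space, so it is weakly compact. By the minimax theorem, one $A$ works for all $\Sigma$. Taking $\Sigma$ of rank one gives $a_{2B}\le\pi\varepsilon$.

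To prove the claim, write $\varphi=(f_1,\dots,f_p)^\top$ and $f_\theta=\theta^\top\varphi$. Then $f_\theta\in F$ for $\theta\in[-1,1]^p$. Set
$$\lambda=\frac{\pi^2\varepsilon^2}{2B},\qquad G=\int\varphi\varphi^\top d\varrho,\qquad P=\Big(I+\int\frac{\varphi\varphi^\top}{\lambda c}\,d\varrho\Big)^{-1},\qquad W=PGP.$$
We may assume $G\ne0$, since otherwise $A=0$ works. Define $Ag=\varphi^\top P\int\varphi\,g/(\lambda c)\,d\varrho$. Then $f_\theta-Af_\theta=f_{P\theta}$, and
$$\sum_k\|f_k-Af_k\|^2=\operatorname{tr}W,\qquad\mathcal C(A)=\int\frac{\varphi^\top W\varphi}{\lambda^2c}\,d\varrho>0.$$
Consequently
$$\tau:=\operatorname{tr}(GP)=\operatorname{tr}(WP^{-1})=\operatorname{tr}W+\lambda\,\mathcal C(A),$$
and (11) follows once we show $\tau\le\pi^2\varepsilon^2$.

Choose the noise variance
$$v=\frac{\varepsilon^2}2\Big(1+\frac{\varphi^\top W\varphi}{\lambda^2c\,\mathcal C(A)}\Big).$$
It satisfies
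$$\int v\,d\varrho=\varepsilon^2,\qquad\frac{\varphi(x)^\top W\varphi(x)}{v(x)}\le\pi^2\lambda\,\mathcal C(A)\,\frac{c(x)}B\quad\forall x\in D. \tag{12}$$
Draw $\theta$ with density $q(\theta)=\prod_k\cos^2(\pi\theta_k/2)$ on $[-1,1]^p$, whose Fisher information matrix is $\pi^2I$, and run the algorithm on $f_\theta$. It takes at most $\lfloor B\rfloor$ samples. We pad the data to this length with independent standard Gaussians.

Given the seed, each $x_i$ is a function of the earlier data. The joint density of $\theta$ and the data therefore has logarithmic $\theta$-gradient
$$S=\nabla\log q(\theta)+\sum_i\frac{\xi_i\,\varphi(x_i)}{\sqrt{v(x_i)}}.$$
The corresponding terms of $W^{1/2}S$ are square-integrable martingale differences. By (12) and the budget constraint,
$$\mathbb E\|f_{PS}\|^2=\mathbb E\,S^\top WS\le\pi^2\operatorname{tr}W+\pi^2\lambda\,\mathcal C(A)=\pi^2\tau.$$
For fixed seed and data, $\hat f$ does not depend on $\theta$, and $q$ vanishes on the boundary of the cube. Integrating by parts in $\theta$, and then integrating over the data and the seed, gives
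$$\mathbb E\langle\hat f-f_\theta,f_{PS}\rangle=\sum_{k,l}P_{kl}\langle f_k,f_l\rangle=\tau.$$
The Cauchy–Schwarz inequality yields $\tau\le\varepsilon\pi\sqrt\tau$, as required. ∎

*Proof of (c).* The noise contributes $\mathbb E\sum_iv(x_i)\|h_i\|^2$ to the mean squared error. By stability and scaling, this quantity is at most $\int v\,d\varrho$ for every $v\ge0$. As there are at most $B$ samples, $Ag=\mathbb E\sum_ig(x_i)h_i$ defines a bounded operator on $L^2$. Jensen's inequality gives $\|f-Af\|\le\varepsilon$ on $F$.

For finitely many $g_k\in L^2$, the Cauchy–Schwarz inequality and the budget constraint give
$$\sum_k\langle Ag_k,\phi_k\rangle\le\mathbb E\sum_i\|h_i\|\Big(\sum_kg_k(x_i)^2\Big)^{1/2}\le\sqrt B\,\Big(\sum_k\int\frac{g_k^2}c\,d\varrho\Big)^{1/2}.$$
Take $g_k=\min\{c,t\}A^*\phi_k$, and let $t$ and the number of terms tend to infinity. This gives $\mathcal C(A)\le B$. ∎

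## 5 The gap between deterministic and random points

### 5.1 Sharpness of the exponent

**Theorem 5.** *Suppose that $\varrho$ is nonatomic and that $\varrho(2^j\le c<2^{j+1})>0$ for every integer $j\ge0$. Then for all $s>1/2$ and $0<r\le s$ there is a Hilbert class with*
$$d_n\asymp n^{-s},\qquad a_B\asymp E^{\rm st}_B\asymp E^{\rm ran}_B\asymp B^{-r},\qquad E^{\rm det}_B\asymp B^{-\gamma}\qquad(n,B\ge1).$$

The hypothesis holds in the main example of [1], where $\varrho$ is uniform on $(-1,1)$ and $c(x)=(1-x^2)^{-\alpha}$, for every $\alpha>0$.

In our construction, cheap samples determine the function in an expensive region up to one unknown coefficient. A few random expensive samples estimate that coefficient. At any fixed set of a few points, however, it can be masked by the unresolved part of the cheap data. The masking uses the following known fact (cf. [18]).

**Lemma 3.** *For every $n$ there is an orthogonal $n\times n$ matrix $U$ whose submatrices with at most $n/1000$ rows and at most $n/1000$ columns all have norm at most $1/2$.*

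*Proof.* We may assume $k=\lfloor n/1000\rfloor\ge1$. Let $U$ be Haar distributed. For unit vectors $x,y$, we have $\mathbb P(\langle Ux,y\rangle\ge1/4)\le e^{-n/32}$. The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, and the norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form over pairs from this net. The failure probability is therefore at most $(9en/k)^{2k}e^{-n/32}\le e^{0.021n-n/32}<1$. ∎

*Proof of Theorem 5.* *Step 1: the space.* We construct one block for each $T\in\{2,4,8,\dots\}$. Its parameters are
$$n=\lfloor T^{r/s}\rfloor,\qquad t=T^{\gamma/r},\qquad\theta=T^{-r},\qquad\varepsilon=t^{-r}=T^{-\gamma}.$$
Thus $1\le n,t\le T$ and $\theta\le\varepsilon$. The definition of $\gamma$ gives
$$(T/t)\,\varepsilon^2=T^{r/s}\theta^2\le2n\theta^2,\qquad\text{and hence}\qquad T/t\le2n. \tag{13}$$

Choose cells $Q_1,\dots,Q_n$ on which $T/n\le c\le4T/n$, and cells $Q_1',\dots,Q_n'$ on which $t\le c\le4t$. By hypothesis, all cells of all blocks can be taken disjoint and of positive measure. Using the $L^2$-normalized indicators of the cells, identify the piecewise constant functions of the block with $\mathbb R^n\times\mathbb R^n$.

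Let $\mathbf e=(1,\dots,1)/\sqrt n$, and let $U$ be as in Lemma 3. The block space consists of the functions
$$f_{z,\beta}=(\theta z,\ \theta Uz+\varepsilon\beta\mathbf e),\qquad z\in\mathbb R^n,\ \beta\in\mathbb R,\qquad\|f_{z,\beta}\|_H^2=|z|^2+\beta^2.$$
Let $H$ be the orthogonal sum of the block spaces. It is an RKHS, since each point belongs to at most one block.

On a block, the embedding has norm at most $\sqrt3\,\varepsilon$. On the hyperplane $\beta=0$, it is $\sqrt2\,\theta$ times an isometry. Thus at least $n$ of the block's $n+1$ singular values are at least $\sqrt2\,\theta$, and at most one exceeds this value. Summing over blocks, the number of singular values of $J$ above a small $\eta$ is $\asymp\eta^{-1/s}$. This gives the stated Kolmogorov widths.

*Step 2: the cost width.* Given $B\ge1$, let $A$ first project onto the piecewise constants and then act on each block by
$$A(z,w)=\begin{cases}(z,\ Uz+\langle w-Uz,\mathbf e\rangle\mathbf e),&T\le B,\\ (0,\ \langle w,\mathbf e\rangle\mathbf e),&t\le B<T,\\ 0,&B<t.\end{cases}$$
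The errors on the unit ball of the block are at most $0$, $\sqrt2\,\theta$ and $\sqrt3\,\varepsilon$, respectively. Each is at most $\sqrt3B^{-r}$. The blocks are orthogonal, so the same bound holds on $F$.

We have $\mathcal C(A)=\sum_\chi\|A\chi\|^2\int c\chi^2d\varrho$, where $\chi$ runs over the normalized indicators. In the three cases, a block contributes at most $12T$, $4t$ and $0$. These contributions form geometric series, so $\mathcal C(A)\lesssim B$. Hence $a_B\lesssim B^{-r}$, and Theorem 4(a) gives $E_B^{\rm ran}\le E_B^{\rm st}\lesssim B^{-r}$.

For the converse, take the first block with $t>B$. The functions $\pm f_{0,1}$ vanish at every point of cost at most $B$. Thus $E_B^{\rm ran}\ge\varepsilon\gtrsim B^{-r}$, and Theorem 4(a) also gives $a_B\gtrsim B^{-r}$.

*Step 3: deterministic algorithms.* The upper bound is Theorem 3. For the lower bound, take the first block with $T\ge2000B$, and run a deterministic algorithm on the input $0$. Let $S$ and $S'$ index the cells $Q_i$ and $Q_i'$ in which it samples. By the budget constraint and (13),
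$$|S|\le\frac n{2000},\qquad|S'|\le\frac T{2000\,t}\le\frac n{1000}.$$
Lemma 3 gives
$$U_{S',S^c}U_{S',S^c}^\top=I-U_{S',S}U_{S',S}^\top\succeq\tfrac34I.$$
Hence there is a vector $z$, vanishing on $S$, with $(Uz)_i=-\varepsilon/(\theta\sqrt n)$ for $i\in S'$ and
$$|z|^2\le\frac43\,\frac{|S'|\,\varepsilon^2}{n\theta^2}\le\frac1{750}.$$
The last step uses (13). The function $f_{z,1}$ vanishes at every sample point. Its $H$-norm is at most $1.01$, and its $L^2$-norm is at least $\varepsilon-\theta|z|\ge0.9\,\varepsilon$. By (5), $E^{\rm det}_B\ge\varepsilon/2\gtrsim B^{-\gamma}$. ∎

**Remark 2.** The gap does not come from pricing linear measurements too cheaply. The operator in Step 2 uses only the functionals $z_i$ and $\langle w,\mathbf e\rangle$. Its total cost is $O(B)$ even if each functional is charged the supremum of $c$ over its support.

### 5.2 A gap in a classical space

Let $D=\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with Lebesgue measure, and let $H=H^s_{\rm mix}(\mathbb T^2)$ have the norm
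$$\|f\|_H^2=\sum_{k\in\mathbb Z^2}\omega(k)^{2s}|\mathcal Ff(k)|^2,\qquad\omega(k)=\max\{1,|k_1|\}\max\{1,|k_2|\},$$
where $\mathcal Ff(k)$ are the Fourier coefficients. For uniform costs and $s>1/2$, deterministic and randomized algorithms both have order $s$ [6].

Write $u=x_1-x_2\in[-\frac12,\frac12)$, taken modulo $1$. For $j\ge1$ let $M_j=2^{2^j}$ and $I_j=(2\cdot8^{-j},3\cdot8^{-j})$. Define
$$c(x)=\begin{cases}M_j^2,&u\in I_j\text{ and }M_ju\notin\mathbb Z,\\1,&\text{otherwise}.\end{cases} \tag{14}$$

**Theorem 6.** *Let $1/2<s<1$, let $F$ be the unit ball of $H^s_{\rm mix}(\mathbb T^2)$, and let $c$ be as in (14). There is a constant $C$ such that*
$$E^{\rm ran}_B\lesssim B^{-s/2}(\log B)^C\quad\text{for all }B\ge2,$$
*whereas, along a sequence $B\to\infty$,*
$$E^{\rm det}_B\gtrsim B^{-s/(4-2s)}(\log B)^{-C}.$$

Since $4-2s>2$, randomization strictly improves the order. The upper bound rests on an aliasing estimate.

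**Lemma 4.** *Let $M,N\ge2$ be powers of two with $M\le4N$ and $N\le M^2$. Let $X_{M,N}=\{x\in\mathbb T^2:4Nx\in\mathbb Z^2,\ Mu\in\mathbb Z\}$. There is a subspace $V$ of dimension $\lesssim(N/M)^2$ such that $\operatorname{dist}_{L^2}(g,V)\lesssim N^{-s}\|g\|_H$ for every $g\in H$ vanishing on $X_{M,N}$. If $M=4N$, one can take $V=\{0\}$.*

*Proof.* The annihilator of the subgroup $X_{M,N}$ is $\Lambda=\{l:l_1,l_2\in M\mathbb Z,\ l_1+l_2\in4N\mathbb Z\}$. The Fourier coefficients of $g$ therefore sum to zero over each coset of $\Lambda$. Let $\Gamma=\{\omega\le N\}$, and let $\Gamma'$ consist of those $k\in\Gamma$ whose coset contains another point $k'\in\Gamma$. Let $V$ be the space of real trigonometric polynomials with frequencies in the symmetric set $\Gamma'$.

On $\Gamma$ we have $|k_1|+|k_2|\le N+1$. Hence $k'-k=j(M,-M)$ with $1\le|j|\le2N/M$. In particular, $\Gamma'$ is empty if $M=4N$. One of $k,k'$ has first coordinate of modulus at least $|j|M/2$, so its second coordinate has modulus at most $2N/(|j|M)$. The same holds with the coordinates exchanged. For a given $j$, each coordinate of $k$ thus takes $O(N/(|j|M))$ values. Summing over $j$ gives $|\Gamma'|\lesssim(N/M)^2$.

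Next, for $Y\ge N$, each coset contains $\lesssim(Y/N)(1+\log(Y/N))$ points $l$ with $\omega(l)\le Y$. By symmetry, it suffices to count those with $|l_2|\le\sqrt Y$. The rows of the coset are $M$ apart, and row $l_2$ contributes at most $1+Y/(2N\max\{1,|l_2|\})$ points. Summing over the rows and using $\sqrt Y/M\le\sqrt{Y/N}$ proves the count.

Since $2s>1$, it follows that the sum of $\omega(l)^{-2s}$ over the part of any coset outside $\Gamma$ is $\lesssim N^{-2s}$. For $k\in\Gamma\setminus\Gamma'$, the Cauchy–Schwarz inequality now gives
$$|\mathcal Fg(k)|^2\lesssim N^{-2s}\sum_{l\in k+\Lambda}\omega(l)^{2s}|\mathcal Fg(l)|^2.$$
These $k$ lie in distinct cosets. Summing over them and adding the frequencies outside $\Gamma$ completes the proof. ∎

*Proof of Theorem 6.* Multiplication by $e^{2\pi\mathrm ilu}$ has norm at most $(1+|l|)^{2s}$ on the complexification of $H$. For smooth periodic $\chi$, this gives
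$$\|\chi(u)f\|_H\lesssim\|\chi\|_{C^4}\|f\|_H. \tag{15}$$

*Upper bound.* Fix a smooth function $\zeta$ that equals $1$ on $[-3,3]$ and is supported in $(-4,4)$. Put $\zeta_j(u)=\zeta(8^ju)$. Then $\zeta_j=1$ on $I_i$ for $i\ge j$, and $\zeta_j=0$ on $I_i$ for $i<j$.

Let $N\ge2$ be a power of two, and let $L$ be minimal with $M_L\ge4N$, so that $8^L\lesssim\log^3N$. Decompose $f\in F$ as
$$f=\sum_{j=0}^{L-1}f_j,\qquad f_0=(1-\zeta_1+\zeta_L)f,\qquad f_j=(\zeta_j-\zeta_{j+1})f\quad(1\le j<L).$$
By (15), each piece has $H$-norm $\lesssim\log^{12}N$.

Evaluate $f$ at all points of the grid $X_{4N,N}$ where $c=1$. This costs at most $16N^2$. The other grid points have $u\in I_i$ for some $i<L$, where $f_0$ vanishes. Hence $f_0$ is known on the whole grid. By Lemma 4, its minimal-norm interpolant has error $\lesssim N^{-s}\|f_0\|_H$.

For $1\le j<L$, the function $f_j$ vanishes when $u\in I_i$ with $i\ne j$. It is therefore known on $X_{M_j,N}$, and any further value costs at most $M_j^2$. We use Theorem 4(a) for uniform costs, where $a_n\le d_n$, in two cases.

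- If $M_j^2\ge N$, subtract the minimal-norm interpolant on $X_{M_j,N}$. By Lemma 4, the remainder can be recovered to error $\lesssim N^{-s}\log^{12}N$ from $O((N/M_j)^2)$ random samples. These cost $O(N^2)$.
- If $M_j^2<N$, use the $O(N\log N)$ frequencies in $\Gamma$ instead. The same error then costs $O(N^2\log N)$.

The total cost is $\lesssim LN^2\log N$, and the total error is $\lesssim LN^{-s}\log^{12}N$. This proves the upper bound.

*Lower bound.* Let $M=M_j$ with $j$ large, and let $B=M^{4-2s}$. On the input $0$, a deterministic algorithm samples at most $M^{2-2s}$ points of cost $M^2$.

Take a smooth partition of unity on $\mathbb T^2$ consisting of translates of a fixed bump dilated to scale $1/M$. Let $\psi$ be the sum of those members whose supports contain one of these points. Then $\psi=1$ at the points, and the support of $\psi$ has measure $\lesssim M^{-2s}$.

The function $\varphi(x)=\sin(2\pi Mx_1)-\sin(2\pi Mx_2)$ vanishes when $Mu\in\mathbb Z$, and $\|\varphi\|_H=M^s$. We have $\|\varphi\psi\|\lesssim M^{-s}$ and $\|\varphi\psi\|_{H^1_{\rm mix}}\lesssim M^{2-s}$. Hölder's inequality for the Fourier coefficients gives
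$$\|\varphi\psi\|_H\le\|\varphi\psi\|^{1-s}\|\varphi\psi\|_{H^1_{\rm mix}}^s\lesssim M^s.$$

Let $\chi(u)=\chi_0(8^ju)$, where $\chi_0\not\equiv0$ is a fixed smooth function supported in $(2,3)$. The function $f=\chi\varphi(1-\psi)$ vanishes at every sample point. By (15), $\|f\|_H\lesssim8^{4j}M^s$. Moreover,
$$\|\chi\varphi\|^2=2\int\chi(u)^2\sin^2(\pi Mu)\,du\gtrsim8^{-j}.$$
Since $8^j=(\log_2M)^3$ and $\|\chi\varphi\psi\|\lesssim M^{-s}$, we obtain $\|f\|\gtrsim8^{-j/2}$. Now (5) gives $E_B^{\rm det}\gtrsim M^{-s}(\log M)^{-14}$, as required. ∎

## 6 Conclusions and open problems

Under nonuniform costs, the cost width takes the place of the Kolmogorov width. Stable randomized algorithms attain it for every class, and for Hilbert classes they cannot beat it by more than universal constants. Deterministic samples can fall short by a polynomial factor. The largest possible loss of order is exactly $r^2/(s(2r+1))$, and points selected by the Christoffel function of $d\varrho/(\lambda c)$ never lose more.

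Several problems remain. Our upper bounds are existence results with large constants, and efficient constructions in the spirit of [3] would be useful. The exponent $\gamma$ is sharp over all classes with given $r$ and $s$, but an individual class may do better. For a given Hilbert class, Theorem 1 determines the deterministic error only through a nonconvex problem. Finally, we do not know whether the gap in Theorem 6 persists for $s\ge1$, or what the sharp exponents are in norms other than $L^2$.
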